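# Sample Complexity of Robust Constrained MDPs on Large State Spaces: A Two-Way Reduction to Posterior Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust constrained Markov decision problems (CMDPs) with one constraint on large or infinite state spaces. The nominal kernel mixes $d$ unknown factors with known weights, and the learner can sample each factor. The adversary moves each factor within a total variation (TV), $\chi^2$ or KL ball of radius $\rho\le 1/2$. Without the constraint, or without the adversary, the sample complexity does not depend on the number of states $|S|$. With both, we show that it does. For TV balls and $\epsilon\le\rho/16$, reaching sub-optimality and violation $\epsilon$ takes $\Omega(\rho|S|/\epsilon^2)$ samples, even with two factors, two actions and two steps.

We then identify what must be learned: the posterior probability of each factor given the next state. For any class of factors, estimating this posterior suffices. This holds for Markov policies, and for history-dependent policies against a dynamic adversary. Estimating it is also necessary if $d\ge3$ and each factor has a known signature event that the adversary cannot suppress. For TV balls and fixed $d$, $\rho$ and horizon $H$, the two problems then have the same rate, up to logarithms and an additive $\tilde O(\epsilon^{-2})$ samples. For TV balls, history-dependent policies and a fail state, we also give a polynomial-time algorithm that uses a posterior estimator and no policy optimization oracle.

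## 1 Introduction

A policy trained in a simulator should respect its constraints even when the real dynamics differ. Robust CMDPs express this by evaluating both the reward and the constraint in the worst case over an uncertainty set. Ghosh (2024) studied their sample complexity in the tabular case, assuming a policy optimization oracle, and asked for a characterization on large and possibly infinite state spaces.

There is a natural candidate answer. In linear MDPs, constraints can be handled with a sample size that depends on the feature dimension $d$ and not on $|S|$ (Ghosh et al., 2022). The same is true of robustness under $d$-rectangular uncertainty (Ma et al., 2022; Liu & Xu, 2024). One would expect the two results to combine. They do not, which leads to our question:

*When can a robust CMDP with linear features be learned on a large state space, and at what rate?*

**Our Contributions:** Let $V_r^\pi$ and $V_g^\pi$ be the worst-case reward and utility of a policy $\pi$. For a policy class $\Pi$, we consider

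$$\max_{\pi\in\Pi}V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b. \tag{1}$$

**Definition 1.** A policy $\hat\pi\in\Pi$ is an *$\epsilon$-solution* if $V_g^{\hat\pi}\ge b-\epsilon$ and $V_r^{\hat\pi}\ge V_r^\pi-\epsilon$ for every feasible $\pi\in\Pi$.

The *factor posterior* gives the probability that a next state was drawn from each factor. We prove the following.

1. An estimator of this posterior yields a learner for (1). The extra sample cost is independent of $|S|$, and is $\tilde O(d^2H^5/\epsilon^2)$ for TV balls (Theorem 1).
2. Conversely, when $d\ge3$ and the factors have signature events (Definition 3), every learner for (1) yields an estimator of the posterior (Theorem 2). This characterizes learnability for all such classes.
3. Linear features alone do not help: under TV, unrestricted factors require $\Omega(\rho|S|/\epsilon^2)$ samples for $\epsilon\le\rho/16$ (Theorem 3).
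4. For TV balls, history-dependent policies and a fail state, the learner can be made to run in polynomial time, apart from the estimator (Theorem 4).
5. The obstacle comes from $d$-rectangularity. With $(s,a)$-rectangular TV balls around the same linear model, history-dependent policies need only $\tilde O(dH^5/\epsilon^2)$ samples (Theorem 5).

### 1.1 Related Literature

**CMDP:** Vaswani et al. (2022) give near-optimal tabular sample bounds. Ghosh et al. (2022) give guarantees independent of $|S|$ for linear CMDPs. Both evaluate the reward and the utility under the same kernel.

**Robust MDP:** Robust dynamic programming is developed by Iyengar (2005), and tabular sample bounds by Xu et al. (2023), among others. Goyal & Grand-Clément (2023) study independent perturbations of shared factors. Under the name $d$-rectangularity, this model underlies the bounds for unconstrained linear problems of Ma et al. (2022), Blanchet et al. (2023) and Liu & Xu (2024).

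**Robust CMDP:** Wang et al. (2022) show that robust occupancy measures can form a nonconvex set. Ghosh (2024) uses a rectified penalty and an oracle. Ganguly & Ghosh (2025) show that Markov policies can be sub-optimal and adopt a dynamic adversary. They obtain a tabular bound without an oracle, relative to policies that meet the constraint on every trajectory. Kitamura et al. (2026) prove NP-hardness for stationary policies with many constraints. We know of no earlier sample complexity characterization for linear robust CMDPs.

**Techniques:** Recursions over promised values are classical (Abreu et al., 1990) and appear in constrained planning (McMahan, 2025). Posteriors given the next state are used to decode block MDPs (Du et al., 2019). Our converse borrows the ideas of estimating probabilities from threshold classifiers (Langford & Zadrozny, 2005) and of coupling pairwise estimates (Wu et al., 2004).

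## 2 Problem Formulation

**Linear CMDP:** The state space $S$ is standard Borel, the action set $A$ is finite with $|A|\ge2$, and the horizon is $H\ge2$. The learner knows the initial state $s_1$, the threshold $b$, the payoffs $r_h,g_h:S\times A\to[0,1]$, and features $\phi_h(s,a)$ in the simplex $\Delta_d$. The nominal kernel is

$$P_h^0(\cdot\mid s,a)=\sum_{i=1}^d\phi_{h,i}(s,a)\,\mu_{h,i}.$$

Each tuple $(\mu_{h,1},\dots,\mu_{h,d})$ is an unknown member of a known class $\mathcal M$ of $d$-tuples of distributions on $S$. Our upper bounds allow arbitrary payoffs. Our lower bounds use only payoffs that are linear in $\phi_h$.

**Uncertainty Set:** Fix $\rho\in(0,1/2]$, and let $D$ be the TV, $\chi^2$ or KL divergence. Write $\mu(V)=\int V\,d\mu$ and

$$L_\mu V=\inf\{\mu'(V):D(\mu'\|\mu)\le\rho\},\qquad L_{h,i}=L_{\mu_{h,i}}.$$

The operator $L_\mu$ is monotone and concave, and it commutes with adding constants.

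**Policies and Robust Bellman Equation:** The class $\Pi$ is either $\Pi_{\rm M}$, the randomized Markov policies, or $\Pi_{\rm H}$, all randomized history-dependent policies. The adversary is *dynamic*: it picks the perturbed factors after seeing the history and the action. For $j\in\{r,g\}$ and a history $\tau_h$ ending in $s$,

$$V^\pi_{j,h}(\tau_h)=\sum_a\pi_h(a\mid\tau_h)\Big[j_h(s,a)+\sum_i\phi_{h,i}(s,a)\,L_{h,i}V^\pi_{j,h+1}(\tau_h,a,\cdot)\Big]. \tag{2}$$

Here $V^\pi_{j,H+1}=0$ and $V_j^\pi=V_{j,1}^\pi(s_1)$. For Markov policies, this equals the worst case over fixed perturbed models. Our lower bounds also hold for $\Pi_{\rm H}$ against an adversary that fixes its model in advance.

Our history-dependent policies draw an auxiliary label with each action. We evaluate them as if the adversary saw the labels, which can only lower their values. On uncountable $S$, functions are understood to be universally measurable.

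**Generative Model:** A query $(h,i)$ returns an independent draw from $\mu_{h,i}$, and queries may be adaptive. One such query simulates a query to $P_h^0(\cdot\mid s,a)$. The two access models are equivalent when each unit vector is the feature of a known state-action pair, which is the anchor assumption of Yang & Wang (2019).

**Learning Goal:** Let $N(\epsilon,\delta)$ be the least query budget with which some learner returns an $\epsilon$-solution with probability at least $1-\delta$, on every feasible instance with factors in $\mathcal M$. On every input, a learner must respect its budget and return some policy. We compare $N$ with the cost of a supervised problem.

**Definition 2.** For $(\mu_1,\dots,\mu_d)\in\mathcal M$, let $\bar\mu=\sum_i\mu_i$. The *factor posterior* is $\eta_i=d\mu_i/d\bar\mu$. The error of $\hat\eta:S\to\Delta_d$ is

$$\operatorname{err}(\hat\eta)=\int\|\hat\eta-\eta\|_1\,d\bar\mu .$$

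Let $n_{\rm post}(\alpha,\delta)$ be the least number of draws per factor with which some estimator has error at most $\alpha$ with probability at least $1-\delta$, uniformly over $\mathcal M$.

**Definition 3.** The class $\mathcal M$ is *$\gamma$-marked*, for $\gamma>0$, if there are known disjoint sets $Z_1,\dots,Z_d$ such that every tuple in $\mathcal M$ satisfies the following for every $i$:

- $\mu_l(Z_i)=0$ for $l\ne i$;
- $\mu'(Z_i)\ge\gamma$ whenever $D(\mu'\|\mu_i)\le\rho$.

Any class becomes $\frac14$-marked if we add $d$ states $z_i$ and replace $\mu_i$ by $\frac34\delta_{z_i}+\frac14\mu_i$. Indeed, each of the three divergences of Bernoulli$(1/4)$ from Bernoulli$(3/4)$ is at least $1/2$. Our upper bounds do not need marks.

## 3 Solution Methodology

**Why do the known results not combine?** The reward and the utility can have different worst cases. One may erase the states produced by one factor, while the other erases those produced by another.

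**Example 1.** Take TV balls, $d=H=2$, $A=\{1,2\}$ and $S=\{s_1,z_1,z_2\}\cup X$. Let $\mu_i=(1-\rho)\delta_{z_i}+\rho\nu_i$, where $\nu_i$ is a distribution on $X$. The features are $(\frac12,\frac12)$ at $s_1$, $e_i$ at $z_i$, and $e_a$ for action $a$ on $X$. Payoffs vanish at step 1, and $(r_2,g_2)=\phi$.

Let $p(s)$ be the probability of action 1 at $s\in X$. Against the reward, the adversary moves mass $\rho$ from $z_1$ to $z_2$ in factor 1. In factor 2 it moves all of the mass on $X$ to $z_2$. The utility is symmetric, so

$$V_r=\tfrac12\big[1-2\rho+\rho\,\nu_1(p)\big],\qquad V_g=\tfrac12\big[1-2\rho+\rho\,\nu_2(1-p)\big]. \tag{3}$$

Thus (1) asks for an optimal test between $\nu_1$ and $\nu_2$, although all states in $X$ have identical features.

### 3.1 A finite family of decision rules

We first express $L_\mu$ through ordinary expectations.

**Lemma 1.** For $\xi\in(0,1]$ there is a set $\mathcal U$ of $O((H/(\rho\xi))^2)$ continuous, concave, nondecreasing functions $u:[m_u,H]\to\mathbb R$ such that, for every $\mu$ and every $V:S\to[0,H]$,

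$$L_\mu V-\xi\ \le\ \max\{\mu(u(V)):u\in\mathcal U,\ V\ge m_u\text{ on }S\}\ \le\ L_\mu V .$$

Each $u$ satisfies $\max u-\min u\le B$, where

$$B=H\ \ (\text{TV}),\qquad B=\frac{9H^2}{\rho^2\xi}\ \ (\chi^2),\qquad B=\Big(\frac H\rho+1\Big)e^{2H/\xi}\ \ (\text{KL}).$$

A *menu* $K$ assigns to each state a convex polygon $K(s)\subseteq[0,H]^2$ of reward-utility pairs. For $\mathbf u=(u_{ij})\in\mathcal U^{2d}$, indexed by $i\in[d]$ and $j\in\{r,g\}$, let

$$K^{\mathbf u}(s)=\{v\in K(s):v_j\ge m_{u_{ij}}\text{ for all }i,j\}.$$

Call $\mathbf u$ *admissible* if this set is nonempty for every $s$. Let $\Lambda$ be a $(\xi/B)$-net of $\Delta_{2d}$ in $\ell_1$, of size at most $(3B/\xi)^{2d}$. Given $\hat\eta$, an admissible $\mathbf u$ and $\lambda\in\Lambda$, define a *rule* and its *scores* by

$$f^{\mathbf u,\lambda}(s)=\arg\max_{v\in K^{\mathbf u}(s)}\sum_{i,j}\lambda_{ij}\,\hat\eta_i(s)\,u_{ij}(v_j),\qquad c^{\mathbf u,\lambda}_{ij}=\mu_i\big(u_{ij}(f_j^{\mathbf u,\lambda})\big). \tag{4}$$

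Ties are broken lexicographically. The number of rules does not depend on $S$. Their mixtures nevertheless compete with every way of choosing from the menu.

**Lemma 2.**

(a) For any distribution $p$ on $\Lambda$, the function $f=\sum_\lambda p_\lambda f^{\mathbf u,\lambda}$ satisfies $L_{\mu_i}f_j\ge\sum_\lambda p_\lambda c_{ij}^{\mathbf u,\lambda}$ for all $i,j$.

(b) For any selection $v(s)\in K(s)$, there are an admissible $\mathbf u$ and a distribution $p$ such that, for all $i,j$,

$$\sum_\lambda p_\lambda c_{ij}^{\mathbf u,\lambda}\ge L_{\mu_i}v_j-2\xi-B\operatorname{err}(\hat\eta).$$

### 3.2 From a posterior to a policy

Let $G=(\xi\mathbb Z\cap[0,H])^{2d}$. A vector $w\in G$ promises $L_{h,i}V_{j,h+1}\ge w_{ij}$ for all $i,j$. Put

$$Q_h(s,a,w)=\Big(j_h(s,a)+\sum_i\phi_{h,i}(s,a)w_{ij}\Big)_{j=r,g}.$$

A set $W_h\subseteq G$ determines the *step-$h$ menus*:

- For $\Pi_{\rm H}$ there is one menu, $K(s)=\operatorname{conv}\{Q_h(s,a,w):a\in A,\ w\in W_h\}$.
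- For $\Pi_{\rm M}$ there is one for each $w\in W_h$, namely $K(s)=\operatorname{conv}\{Q_h(s,a,w):a\in A\}$.

**Algorithm 1: Posterior-weighted robust value iteration**

1. Set $\xi=\epsilon/(6H)$ and $W_H=\{0\}$.
2. For $h=H-1,\dots,1$:
   - Estimate the posterior of $(\mu_{h,i})_i$ to accuracy $\xi/B$.
   - Form the rules (4) for every step-$(h+1)$ menu. Estimate their scores by the empirical means $\hat c$ of $n$ fresh draws per factor.
   - Let $W_h$ consist of those $w\in G\cap[0,H-h]^{2d}$ that satisfy $w\le(\sum_\lambda p_\lambda\hat c^{\mathbf u,\lambda}-\xi)_+$ for some menu, $\mathbf u$ and $p$. Store the mixture $f_w=\sum_\lambda p_\lambda f^{\mathbf u,\lambda}$.
3. Over the step-1 menus, choose $v\in K(s_1)$ maximizing $v_r$ subject to $v_g\ge b-\epsilon$. If there is no such point, return an arbitrary policy.
4. To act at $(h,s)$ with target $v$, write $v$ as a convex combination of the points $Q_h(s,a,w)$ of its menu. Draw $(a,w)$ with these weights and play $a$. At the next state $s'$, the target is $f_w(s')$.

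For $\Pi_{\rm M}$ the sequence of promises $w$ is deterministic, so the resulting policy is Markov.

### 3.3 From a policy to a posterior

Fix $i\ne l$ and let $\theta=d\mu_i/d(\mu_i+\mu_l)$. Given a known function $t:S\to[0,1]$, we wish to decide where $\theta\ge t$. Let $p^*=\mathbf 1\{\theta\ge t\}$. For $p:S\to[0,1]$ and $X\subseteq S$, define

$$J_X(p)=\int_X(1-t)p\,d\mu_i+\int_Xt(1-p)\,d\mu_l .$$

The coefficient of $p$ with respect to $\mu_i+\mu_l$ is $\theta-t$. Hence

$$\operatorname{Reg}_X(p):=J_X(p^*)-J_X(p)=\int_X|\theta-t|\,|p-p^*|\,d(\mu_i+\mu_l). \tag{5}$$

Write $\epsilon'=\epsilon$ for TV, and $\epsilon'=\sqrt{\epsilon/\gamma}$ for $\chi^2$ and KL.

**Lemma 3.** Let $\mathcal M$ be $\gamma$-marked, $d\ge3$ and $\epsilon\le1/4$. Suppose that $X$ avoids $Z_i\cup Z_l$ and that $\mu_i(X),\mu_l(X)\le\rho/(1+\rho)$. Without knowing the factors, one can specify features and linear payoffs with the following property. For some $b\in\epsilon\mathbb Z\cap[0,1]$, the instance is feasible and every $\epsilon$-solution determines a function $p$ with $\operatorname{Reg}_X(p)\le7\epsilon'$.

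Because $t$ may depend on the state, we can run a binary search for $\theta(s)$ at all states at once. This keeps the loss in the converse logarithmic for TV.

## 4 Main Results

Throughout, $\epsilon,\delta\in(0,1)$ and $\tilde O$ hides logarithmic factors. Theorems 1–3 and the corollaries hold for both $\Pi_{\rm M}$ and $\Pi_{\rm H}$.

**Theorem 1.** Let $\mathcal M$ be any class, $\xi=\epsilon/(6H)$, and $B$ as in Lemma 1. Algorithm 1 gives

$$N(\epsilon,\delta)\le dH\,n_{\rm post}\Big(\frac\xi B,\frac\delta{2H}\Big)+O\Big(\frac{d^2HB^2}{\xi^2}\log\frac{HB}{\rho\xi\delta}\Big).$$

For TV balls this is $dH\,n_{\rm post}\big(\frac{\epsilon}{6H^2},\frac\delta{2H}\big)+\tilde O(d^2H^5/\epsilon^2)$.

**Theorem 2.** Let $\mathcal M$ be $\gamma$-marked, $d\ge3$, $\epsilon\le1/4$ and $\iota=\log(2/(\epsilon\delta))$. Then

$$n_{\rm post}(C\iota^2\epsilon',\delta)\le C\iota^2\big(N(\epsilon,1/3)+\epsilon^{-2}\big),$$

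where $C$ is bounded by a fixed polynomial in $d$ and $1/\rho$.

Together the two theorems give the characterization.

**Corollary 1.** Let $\mathcal M$ be marked and $d\ge3$. For each of the three divergences, $N(\epsilon,\delta)$ is finite for all $\epsilon,\delta$ if and only if $n_{\rm post}(\alpha,\delta)$ is finite for all $\alpha,\delta$. For TV and fixed $d,H,\rho$, each problem reduces to the other with logarithmic losses in accuracy and sample size, plus $\tilde O(\epsilon^{-2})$ samples.

**Theorem 3.** Use TV balls, $d\ge2$, $|S|\ge37$, and let $\mathcal M$ contain all tuples. There is an absolute constant $c>0$ such that, for $\epsilon\le\rho/16$,

$$N(\epsilon,1/3)\ge c\,\rho|S|/\epsilon^2 .$$

If $S$ is infinite, no finite budget suffices.

**Corollary 2.** Fix $d\ge3$, $H$, $\rho$ and $\delta=1/3$, and let $\epsilon$ be sufficiently small.

(a) For unrestricted factors on a large finite $S$, $N=\tilde\Theta(|S|/\epsilon^2)$ under TV. Under $\chi^2$ and KL, $N=\Theta(|S|)$ at fixed $\epsilon$.

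(b) Fix $k$, and let $\mu_i=\frac34\delta_{z_i}+\frac14\nu_i$, where the $\nu_i$ range over the 1-Lipschitz densities on $[0,1]^k$. Under TV, $N=\tilde\Theta(\epsilon^{-(k+2)})$.

(c) Suppose the posterior lies in a known finite set $\mathcal F$, with no other restriction on the factors. Under TV, $N=\tilde O((1+\log|\mathcal F|)/\epsilon^2)$.

Part (c) shows that the factors themselves need not be estimable.

Algorithm 1 takes time exponential in $d$ and checks admissibility at every state. Both costs can be avoided when there is a *fail state*, that is, a state with zero payoffs that is absorbing under $P^0$. Liu & Xu (2024) use this assumption in the unconstrained problem. Running times below assume that features, payoffs and the estimated posterior have efficiently computable rational values.

**Theorem 4.** Use TV balls and $\Pi_{\rm H}$, and assume a fail state. Suppose that at each step we are given $\hat\eta$ with error at most $\epsilon/(6H^2)$. Then $\tilde O(d^4H^5/\epsilon^2)$ further samples give an $\epsilon$-solution with probability at least $1-\delta$. Training and each action selection take time polynomial in $d,H,|A|,1/\epsilon$ and $\log(1/\delta)$.

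Finally, consider the $(s,a)$-rectangular sets used by Ghosh (2024). These replace $\sum_i\phi_{h,i}L_{h,i}$ in (2) by $L_{P_h^0(\cdot\mid s,a)}$.

**Theorem 5.** For $(s,a)$-rectangular TV balls, $\Pi_{\rm H}$ and unrestricted factors, $\tilde O(dH^5/\epsilon^2)$ samples give an $\epsilon$-solution with probability at least $1-\delta$. With a fail state, the time is polynomial as in Theorem 4.

**Remark 1. Safety.** The scores in Algorithm 1 are measured on true samples. With high probability, any point found in Step 3 therefore gives violation at most $\epsilon$, however poor the posterior estimate is.

## 5 Discussions, Limitations, and Future Works

The $d$-rectangular model is used to make robust learning with features tractable. With one constraint, Theorems 3 and 5 show that it can be statistically harder than the larger $(s,a)$-rectangular set. The extra difficulty is that of inferring which factor produced the next state.

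We do not claim optimal dependence on $d$, $H$ or $\rho$. The reductions lose polynomial factors for $\chi^2$, and the upper bound for KL is exponential in $H^2/\epsilon$. The converse is proved only for marked classes. The upper bounds do not compete with history-dependent policies evaluated against a fixed model. That case, and learning without sampling access to the factors, remain open.

## References

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

J. Blanchet, M. Lu, T. Zhang, and H. Zhong. Double pessimism is provably efficient for distributionally robust offline reinforcement learning. *NeurIPS*, 2023.

S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

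J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.

S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.

A. Ghosh. Sample complexity for obtaining sub-optimality and violation bound for distributionally robust constrained MDP. 2024.

A. Ghosh, X. Zhou, and N. Shroff. Provably efficient model-free constrained RL with linear function approximation. *NeurIPS*, 2022.

V. Goyal and J. Grand-Clément. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 2023.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

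J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

Z. Liu and P. Xu. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*, 2024.

X. Ma, Z. Liang, J. Blanchet, M. Liu, L. Xia, J. Zhang, Q. Zhao, and Z. Zhou. Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620, 2022.

J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.

S. Vaswani, L. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

Y. Wang, F. Miao, and S. Zou. Robust constrained reinforcement learning. arXiv:2209.06866, 2022.

T.-F. Wu, C.-J. Lin, and R. Weng. Probability estimates for multi-class classification by pairwise coupling. *JMLR*, 2004.

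Z. Xu, K. Panaganti, and D. Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*, 2023.

L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

**Organization of Appendix:** Appendices A and B establish Theorem 1, and Appendix C establishes its converse. Appendix D derives the explicit rates. Appendix E proves Theorems 4 and 5.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

**TV.** For $0\le m\le\beta\le H$, let $u(v)=\min(v,\beta)-\rho(\beta-m)$, with $m_u=m$. If $V\ge m$, then $\min(V,\beta)$ takes values in $[m,\beta]$. Hence $L_\mu V\ge\mu(u(V))$.

Equality holds when $m=\inf V$ and $\beta$ is a $(1-\rho)$-quantile of $V$. To see this, move the top $\rho$ of the mass to states where $V$ approaches its infimum. Rounding $m$ and $\beta$ down to multiples of $\xi$ loses at most $\rho\xi+(1-\rho)\xi=\xi$.

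**$\chi^2$.** The dual formula (Duchi & Namkoong, 2021) is

$$L_\mu V=\sup_\beta\Big\{\beta-\sqrt{(1+\rho)\,\mu((\beta-V)_+^2)}\Big\}.$$

The expression is negative outside $[0,3H/\rho]$. Since $\sqrt{xy}=\inf_{\tau>0}(x\tau+y/\tau)/2$, we get $L_\mu V=\sup_u\mu(u(V))$ over

$$u(v)=\beta-\frac{(1+\rho)\tau}2-\frac{(\beta-v)_+^2}{2\tau},\qquad \beta\in[0,3H/\rho],\quad \tau\in(0,3H/\rho].$$

Round $\beta$ down to a multiple of $\xi/2$, and round $\tau$ up to one. Each rounding loses at most $\xi/2$.

**KL.** The dual formula (Iyengar, 2005) is

$$L_\mu V=\sup_{0<\tau\le H/\rho}\{-\tau\ln\mu(e^{-V/\tau})-\rho\tau\}.$$

The first term is nondecreasing in $\tau$, so rounding $\tau$ up to a multiple of $\xi/2$ loses at most $\xi/2$. For fixed $\tau$, the expression equals the maximum of $\mu(u(V))$ over $\beta\in[0,H]$, where

$$u(v)=\beta+\tau-\rho\tau-\tau e^{(\beta-v)/\tau}.$$

Rounding $\beta$ down to a multiple of $\xi/2$ loses at most $\xi/2$.

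In the last two cases take $m_u=0$. The bounds on $|\mathcal U|$ and $B$ follow from the parameter ranges. ∎

### A.2 Proof of Lemma 2

(a) The set $K^{\mathbf u}(s)$ is convex, so it contains $f(s)$. Lemma 1 and the concavity of $u_{ij}$ give

$$L_{\mu_i}f_j\ge\mu_i(u_{ij}(f_j))\ge\sum_\lambda p_\lambda c_{ij}^{\mathbf u,\lambda}.$$

(b) By Lemma 1, choose $u_{ij}$ with $v_j\ge m_{u_{ij}}$ and $y_{ij}:=\mu_i(u_{ij}(v_j))\ge L_{\mu_i}v_j-\xi$. Then $v(s)\in K^{\mathbf u}(s)$, so $\mathbf u$ is admissible.

For $\lambda\in\Lambda$, let $E_{ij}=u_{ij}(f_j^{\mathbf u,\lambda})-u_{ij}(v_j)$. We have $|E_{ij}|\le B$. By (4), $\sum_{i,j}\lambda_{ij}\hat\eta_iE_{ij}\ge0$ at every state. Therefore

$$\lambda\cdot(c^{\mathbf u,\lambda}-y)=\int\sum_{i,j}\lambda_{ij}\eta_iE_{ij}\,d\bar\mu\ge-B\operatorname{err}(\hat\eta).$$

For any $\lambda'\in\Delta_{2d}$, the nearest $\lambda\in\Lambda$ thus satisfies $\lambda'\cdot(c^{\mathbf u,\lambda}-y)\ge-B\operatorname{err}(\hat\eta)-\xi$. By the minimax theorem, some distribution $p$ on $\Lambda$ attains this bound in every coordinate. ∎

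## B Proof of Theorem 1

The rules at step $h$ are independent of the fresh draws used to score them. There are at most $|G||\mathcal U|^{2d}|\Lambda|$ of them. By Hoeffding's inequality and a union bound,

$$n=O\big(dB^2\xi^{-2}\log(HB/(\rho\xi\delta))\big)$$

ensures $|\hat c-c|\le\xi$ for all scores and steps with probability at least $1-\delta/2$. With probability at least $1-\delta/2$, all posterior errors are at most $\xi/B$. Assume both events.

**Every promise is kept.** We claim that, for $w\in W_h$, the continuation policy of Step 4 satisfies $L_{h,i}V_{j,h+1}\ge w_{ij}$. This is trivial for $h=H$.

Suppose it holds for $h+1$. By (2), the policy with target $f_w(s')$ at $(h+1,s')$ has values at least $f_w(s')$. Lemma 2(a) and nonnegativity give

$$L_{h,i}V_{j,h+1}\ge L_{h,i}f_{w,j}\ge\Big(\sum_\lambda p_\lambda\hat c_{ij}^{\mathbf u,\lambda}-\xi\Big)_+\ge w_{ij}. \tag{6}$$

This argument does not use the accuracy of the posterior, which proves Remark 1.

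**Every policy is nearly promised.** Fix $\pi\in\Pi$. We claim that for every $(\tau_h,a)$, some $w\in W_h$ satisfies

$$w_{ij}\ge L_{h,i}V^\pi_{j,h+1}(\tau_h,a,\cdot)-6(H-h)\xi\quad\text{for all }i,j. \tag{7}$$

The case $h=H$ is trivial. Suppose (7) holds for $h+1$. For each extension $(s',a')$ of the history, let $w'(s',a')$ be the first vector that satisfies it, in a fixed order. Put

$$v(s')=\sum_{a'}\pi_{h+1}(a'\mid\tau_h,a,s')\,Q_{h+1}(s',a',w'(s',a')).$$

If $\pi$ is Markov, then $w'$ is constant. So for either class, $v$ is a selection from one step-$(h+1)$ menu. By (2), $v\ge V_{h+1}^\pi(\tau_h,a,\cdot)-6(H-h-1)\xi$.

Lemma 2(b) gives $\mathbf u$ and $p$ with $\sum_\lambda p_\lambda c_{ij}^{\mathbf u,\lambda}\ge L_{h,i}v_j-3\xi$. Round $(\sum_\lambda p_\lambda\hat c^{\mathbf u,\lambda}-\xi)_+$ down to $w\in G$. Its entries are at most $H-h$ by the middle inequality of (6), so $w\in W_h$. Estimation, subtraction and rounding lose at most $3\xi$ more. This proves (7).

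**Sub-optimality and violation.** Let $\pi$ be feasible. By (7) at $h=1$, some step-1 menu contains at $s_1$ a point that is at least $(V_r^\pi,V_g^\pi)-\epsilon$. Step 3 therefore selects $v$ with $v_g\ge b-\epsilon$ and $v_r\ge V_r^\pi-\epsilon$. By (6), the returned policy has values at least $v$. ∎

## C Proofs of Lemma 3 and Theorem 2

### C.1 Proof of Lemma 3

Set $\zeta=1$ for TV, and $\zeta=\sqrt{\gamma\epsilon}\le1/2$ otherwise. Use the same factors at every step, and let all step-1 features be $(e_i+e_l)/2$. Payoffs vanish except at step 2, where

$$(r_2,g_2)(s,a)=\begin{cases}(1,0)&s\in Z_i,\\ (0,1)&s\in Z_l,\\ (\zeta(1-t(s)),0)&s\in X,\ a=1,\\ (0,\zeta t(s))&s\in X,\ a\ne1,\\ (0,0)&\text{otherwise.}\end{cases}$$

These are linear in $\phi_2=(r_2,g_2,1-r_2-g_2,0,\dots,0)$.

Given a policy, let $p(s)$ be its probability of playing action 1 at step 2 in state $s$, averaged over the first action. By concavity of $L_\mu$, the Markov policy $p$ has values at least as large as the given policy. Against a fixed model the values are equal. It therefore suffices to evaluate $p$.

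Its step-2 reward is $V=\mathbf 1_{Z_i}+\zeta y$, where $y=(1-t)p\mathbf 1_X$. Conditioning $\mu_l$ on $X^c$ has divergence at most $\mu_l(X)/(1-\mu_l(X))\le\rho$ in all three cases. Since $\mu_l(Z_i)=0$, we get $L_{\mu_l}V=0$. We next show that

$$L_{\mu_i}V=c_0+\kappa\zeta\,(\mu_i(y)-e),\qquad 0\le e\le\bar e, \tag{8}$$

where $c_0$ and $\kappa\ge1$ do not depend on $p$. Here $\bar e=0$ for TV and $\bar e=\zeta/(4\gamma)$ otherwise.

**TV.** Definition 3 forces $\mu_i(Z_i)\ge\rho$. Moving mass $\rho$ from $Z_i$ to $Z_l$ is optimal because $0\le V\le1$. So $L_{\mu_i}V=\mu_i(Z_i)-\rho+\zeta\mu_i(y)$.

**$\chi^2$ and KL.** Let $m=\mu_i(Z_i^c)$. If $m=0$, then (8) holds with $c_0=\kappa=1$. Otherwise let $\nu=\mu_i(\cdot\mid Z_i^c)$, and let $D_2(q)$ be the divergence of Bernoulli$(q)$ from Bernoulli$(m)$.

Let $\bar m$ be the largest $q$ with $D_2(q)\le\rho$, and put $\kappa=\bar m/m$. Rescaling $\mu_i$ on $Z_i$ and on $Z_i^c$ gives a member of the ball with mass $\bar m$ on $Z_i^c$. Hence $\bar m\le1-\gamma$ and $D_2(\bar m)=\rho$. It also follows that $L_{\mu_i}V\le1-\bar m+\kappa\zeta\mu_i(y)$.

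Now take any $\mu'$ in the ball. Let $q\le\bar m$ be its mass on $Z_i^c$, let $\nu'$ be its conditional law there, and put $x=q\operatorname{TV}(\nu',\nu)$. Splitting the divergence over $Z_i$ and $Z_i^c$ gives, in the two cases,

$$\rho-D_2(q)\ge\frac{q^2}m\chi^2(\nu'\|\nu)\ge4x^2,\qquad \rho-D_2(q)\ge q\operatorname{KL}(\nu'\|\nu)\ge2x^2 .$$

By convexity, $\rho-D_2(q)\le D_2'(\bar m)(\bar m-q)$. The two derivatives are

$$\frac{2(\bar m-m)}{m(1-m)}\le\frac{2\kappa}\gamma,\qquad \ln\frac{\bar m(1-m)}{m(1-\bar m)}\le\frac\kappa\gamma .$$

In both cases $\bar m-q\ge2\gamma x^2/\kappa$. Using $\zeta\le1/2$,

$$\mu'(V)\ge1-q+q\zeta\nu(y)-\zeta x\ge1-\bar m+\kappa\zeta\mu_i(y)+\frac{\gamma x^2}\kappa-\zeta x .$$

The last two terms sum to at least $-\kappa\zeta^2/(4\gamma)$. This proves (8).

**Conclusion.** We have $V_r^p=\frac12L_{\mu_i}V$, and the symmetric statements hold for $V_g^p$. Let $b$ be the largest multiple of $\epsilon$ that is at most $V_g^{p^*}$. Then $p^*$ is feasible. Relative to $p^*$, an $\epsilon$-solution loses at most $\epsilon$ in reward and $2\epsilon$ in utility. Applying (8) to each gives

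$$\operatorname{Reg}_X(p)\le2\bar e+6\epsilon/\zeta\le7\epsilon'. \qquad∎$$

### C.2 Proof of Theorem 2

Fix a learner with budget $N=N(\epsilon,1/3)$, which we may assume is finite.

**Cutting the state space.** Identify $S$ with a Borel subset of $\mathbb R$, and draw $n_0=O(\rho^{-1}\log(d/(\rho\delta)))$ points from each factor. By the ε-net theorem for intervals (Haussler & Welzl, 1987), with probability at least $1-\delta/2$ these points hit every interval that has mass above $\rho/(1+\rho)$ under some factor.

The sampled points and the gaps they leave partition $S$ into at most $M=2dn_0+1$ cells. Every gap satisfies the mass condition of Lemma 3.

**One round of decisions.** Suppose a threshold function $t$ is given for each pair $i<l$. On $Z_i$ and $Z_l$ we know that $\theta=1$ and $\theta=0$ almost everywhere. We decide accordingly there and remove these sets from the cells. For each pair and cell, we list candidate decision functions.

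- For a single point, list both decisions.
- For a gap, run the learner $R$ times on the instance of Lemma 3, for every $b\in\epsilon\mathbb Z\cap[0,1]$. Round each resulting $p$ to $\{0,1\}$ and list it. By (5), rounding at most doubles the regret.

Each repetition uses its own pool of $N$ draws per factor, shared by all pairs, cells and values of $b$. For a given pair and cell, some candidate has regret at most $14\epsilon'$, except with probability $3^{-R}$.

Estimate $J_X$ for every candidate to within $\epsilon$, using $n_1$ fresh draws per factor, and keep the best candidate in each cell. For each pair, the combined decision function satisfies

$$\operatorname{Reg}_S(p)\le M(14\epsilon'+2\epsilon)\le16M\epsilon'. \tag{9}$$

**Binary search.** For each pair, start with the interval $I(s)=[0,1]$ at every state. Run $T=\lceil\log_2(1/\epsilon)\rceil$ rounds, each with fresh samples. In each round let $t(s)$ be the midpoint of $I(s)$. Keep the upper half if $p(s)=1$, and the lower half otherwise.

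A correct decision leaves the distance from $\theta(s)$ to $I(s)$ unchanged. After a wrong decision, that distance is at most $|\theta(s)-t(s)|$. By (5) and (9), the final midpoint $\hat\theta_{il}$ satisfies

$$\int|\hat\theta_{il}-\theta|\,d(\mu_i+\mu_l)\le2\epsilon+16MT\epsilon'. \tag{10}$$

Take $R=O(\log(dMT/\delta))$ and $n_1=O(\epsilon^{-2}\log(dMTR/(\epsilon\delta)))$. Then all rounds succeed with probability at least $1-\delta/2$.

**Combining the pairs.** For $y\in\Delta_d$, put $F_{il}(y)=y_i-\hat\theta_{il}(s)(y_i+y_l)$. Let $\hat\eta(s)$ minimize $F(y)=\sum_{i<l}|F_{il}(y)|$. For any $y,y'\in\Delta_d$,

$$y_iy'_l-y_ly'_i=(y'_i+y'_l)F_{il}(y)-(y_i+y_l)F_{il}(y'),\qquad y_i-y'_i=\sum_l(y_iy'_l-y_ly'_i).$$

Hence $\|\hat\eta-\eta\|_1\le2F(\hat\eta)+2F(\eta)\le4F(\eta)$ at every state. Moreover, $\int|F_{il}(\eta)|\,d\bar\mu$ equals the left side of (10). So

$$\operatorname{err}(\hat\eta)\le2d^2(2\epsilon+16MT\epsilon')\le C\iota^2\epsilon' .$$

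We used $n_0+T(RN+n_1)\le C\iota^2(N+\epsilon^{-2})$ draws per factor. ∎

## D Proofs of Theorem 3 and Corollary 2

### D.1 Proof of Theorem 3

Use Example 1 with $X=[k]\times\{\pm1\}$ and $k=\lfloor(|S|-3)/2\rfloor\ge17$. Extra states have feature $e_1$ and no mass. Extra actions copy action 2, extra steps have zero payoffs, and all other factors are fixed distributions.

Let $\zeta=16\epsilon/\rho\le1$. For $\sigma$ uniform on $\{\pm1\}^k$, set

$$\nu_1(x,y)=\frac{1+\zeta\sigma_xy}{2k},\qquad \nu_2(x,y)=\frac{1-\zeta\sigma_xy}{2k}.$$

By (3), the policy $p^*(x,y)=\mathbf 1\{y=\sigma_x\}$ has both values equal to

$$b:=\tfrac12\big[1-2\rho+\rho(1+\zeta)/2\big],$$

which does not depend on $\sigma$. As in Appendix C.1, replace the learner's output by its averaged Markov policy $p$. Again by (3),

$$V_r^p+V_g^p=2b-\frac{\rho\zeta}{2k}\sum_{s\in X}|p(s)-p^*(s)| .$$

For an $\epsilon$-solution, the sum over $X$ is therefore at most $k/4$. Estimate $\sigma_x$ by the sign of $p(x,1)-p(x,-1)$. Each wrong sign contributes at least 1 to that sum. So with probability at least $2/3$, at most $k/4$ signs are wrong.

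A guess independent of $\sigma$ achieves this with probability at most $e^{-k/8}$. By Fano's inequality, the mutual information between $\sigma$ and the transcript is at least $k/12-\ln2\ge k/24$.

Each answer to a query has KL divergence at most $\rho\zeta^2$ from its law at $\zeta=0$. By the chain rule, $N$ adaptive queries carry at most $N\rho\zeta^2=256N\epsilon^2/\rho$ nats. Hence $N\ge\rho k/(6144\epsilon^2)$. If $S$ is infinite, $k$ can be arbitrarily large. ∎

### D.2 Proof of Corollary 2

Given estimates $\hat\mu_i$ of the factors, let $\hat\eta$ be their posterior. The triangle inequality gives

$$\operatorname{err}(\hat\eta)=\sum_i\|\hat\eta_i\bar\mu-\mu_i\|_1\le2\sum_i\|\hat\mu_i-\mu_i\|_1. \tag{11}$$

(a) The empirical distribution has expected $\ell_1$ error at most $\sqrt{|S|/n}$. The upper bounds follow from (11) and Theorem 1. The TV lower bound is Theorem 3.

For $\chi^2$ and KL, take the marked subclass $\mu_i=\frac34\delta_{z_i}+\frac14\nu_i$. Here $\nu_1$ is as in Appendix D.1 with $\zeta=1$ and $k=\lfloor(|S|-d)/2\rfloor$, and the other $\nu_i$ are uniform on $X$. Then $\eta_1(x,y)$ equals $2/(d+1)$ if $y=\sigma_x$, and $0$ otherwise. Every point of $X$ has $\bar\mu$-mass at least $1/(4k)$.

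A small enough constant posterior error therefore reveals three quarters of the signs. By the Fano argument above, this takes $\Omega(k)$ draws. Now apply Theorem 2.

(b) Estimating a 1-Lipschitz density on $[0,1]^k$ to $L_1$ error $\alpha$ with constant confidence takes $\Theta(\alpha^{-(k+2)})$ samples. The lower bound holds already for densities with values in $[1/2,2]$ (see Yang & Barron, 1999). Our upper bound follows from (11) and Theorem 1.

For the lower bound, give $\nu_1$ such a density $f$, and let the other $\nu_i$ be uniform. Then $\eta_1=f/(f+d-1)$ is a bi-Lipschitz function of $f$. Hence $n_{\rm post}=\Omega(\alpha^{-(k+2)})$, and Theorem 2 applies.

(c) Draw $n$ labels uniformly from $[d]$, and draw a state from each chosen factor. The conditional law of the label given the state is $\eta$. With probability at least $1-\delta$, maximum likelihood over $\mathcal F$ has mean squared $\ell_1$ error $O(\log(|\mathcal F|/\delta)/n)$ (Agarwal et al., 2020). Apply Jensen's inequality and Theorem 1. ∎

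## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

All value functions vanish at the fail state. In Lemma 1 we therefore need only the functions $u_\beta(v)=\min(v,\beta)-\rho\beta$. They are 1-Lipschitz in $v$ and in $\beta$, and $|u_\beta|\le H$. Put $\alpha=\epsilon/(6H^2)$ and $\xi=\epsilon/(14dH)$.

**Construction.** Let $K_H(s)=\operatorname{conv}_aQ_H(s,a,0)$. Suppose $K_{h+1}$ has been defined. Consider parameters $\omega=(\lambda,\beta)$, where $\beta\in G$ and the entries of $\lambda\in\mathbb R_+^{2d}$ are multiples of $\xi/(2dH)$ with sum at most 1. Define

$$\Phi_\omega(s)=\max_{v\in K_{h+1}(s)}\sum_{i,j}\lambda_{ij}\hat\eta_i(s)u_{\beta_{ij}}(v_j).$$

Let $f^\omega$ be the maximizer and $c^\omega$ its scores, as in (4).

Draw $n=\tilde O(dH^2/\xi^2)$ fresh states per factor. Let $\hat c^\omega$ be the empirical scores, and let $\hat\Phi_\omega$ be the sum over the factors of the empirical means of $\Phi_\omega$. There are $e^{\tilde O(d)}$ parameters. So with probability at least $1-\delta$, at all steps and for all $\omega$,

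$$|\hat c^\omega-c^\omega|\le\xi,\qquad|\hat\Phi_\omega-\bar\mu(\Phi_\omega)|\le d\xi .$$

For a given $\lambda$, maximizing $\hat\Phi_{(\lambda,\beta)}$ over $\beta\in[0,H]^{2d}$ is a linear program. Its variables are $\beta$ and one point of $K_{h+1}(s)$ for each sampled $s$, and its objective is concave and piecewise linear. Round the solution down to $\beta(\lambda)\in G$. This loses at most $d\xi$.

Let $\mathcal T$ be a $\xi/(2H)$-net of $[0,1]$. For a state $s$, an action $a$ and $t\in\mathcal T$, proceed as follows.

1. Round $\lambda^0=(t\phi_h(s,a),(1-t)\phi_h(s,a))$ down to $\lambda$, and set $\omega=(\lambda,\beta(\lambda))$.
2. Clip $\hat c^\omega-\xi$ to $[0,H-h]$, and round it down to $w\in G$.
3. Record the point $Q_h(s,a,w)$ with the label $(a,\omega)$.

Let $K_h(s)$ be the convex hull of the recorded points. Select and execute the policy as in Algorithm 1, with next target $f^\omega(s')$. The argument for (6) shows that every target is met.

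**Near-optimality.** Fix $\pi$ and put $e_h=(H-h)\epsilon/H$. We claim that whenever $\tau_h$ ends in $s$, the polygon $K_h(s)$ contains a point that is at least $V_h^\pi(\tau_h)-e_h$. This is clear for $h=H$.

Assume it for $h+1$, and fix $a$ and $t$. Write $V_j=V^\pi_{j,h+1}(\tau_h,a,\cdot)$ and $y_{ij}=L_{h,i}V_j$. Choose $\beta^*\in G$ with $\mu_{h,i}(u_{\beta^*_{ij}}(V_j))\ge y_{ij}-\xi$. By the induction hypothesis,

$$\Phi_{(\lambda,\beta^*)}\ge\sum_{i,j}\lambda_{ij}\hat\eta_iu_{\beta^*_{ij}}(V_j)-e_{h+1}$$

at every state. Exchanging $\hat\eta$ and $\eta$ changes the integral of such a sum by at most $H\alpha$. Therefore

$$\begin{aligned}\lambda\cdot c^\omega&\ge\bar\mu(\Phi_\omega)-H\alpha\\&\ge\bar\mu(\Phi_{(\lambda,\beta^*)})-3d\xi-H\alpha\\&\ge\lambda\cdot y-e_{h+1}-(3d+1)\xi-2H\alpha .\end{aligned}$$

We have $w\ge c^\omega-3\xi$. Replacing $\lambda$ by $\lambda^0$ costs at most $\xi$, and passing from $\mathcal T$ to an arbitrary $t\in[0,1]$ costs at most $\xi$ more. So in every direction $(t,1-t)$, some recorded point falls short of $Q_h(s,a,y)$ by at most

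$$e_{h+1}+(3d+6)\xi+2H\alpha\le e_h .$$

By the minimax theorem, one convex combination of the recorded points achieves this in both coordinates. Averaging over $a$ proves the claim. The case $h=1$ gives an $\epsilon$-solution, as in Appendix B.

**Cost.** The number of samples is $dHn=\tilde O(d^4H^5/\epsilon^2)$. Working backward in $h$, store $K_{h+1}(s)$ at the states sampled at step $h$. Computing $K_h(s)$ at any state then takes polynomially many linear programs over these stored polygons, with no further recursion. Rounding $w$ keeps the bit lengths polynomial. ∎

### E.2 Proof of Theorem 5

Put $\xi=\epsilon/(4H)$ and define $K_H$ as above. Given $K_{h+1}$, form the rules (4) as if there were a single factor, so that $\hat\eta=\eta=1$. There are $\operatorname{poly}(H/\xi)$ such rules, and they do not depend on the measure.

For each rule $f$, estimate $\mu_{h,i}(u_j(f_j))$ to within $\xi$ for all $i,j$. This takes $\tilde O(H^2/\xi^2)$ fresh draws per factor and step, hence $\tilde O(dH^5/\epsilon^2)$ in total. By linearity, we obtain estimates $\hat c^f(s,a)$ of the scores under $P_h^0(\cdot\mid s,a)$, accurate to $\xi$ for all $(s,a)$ at once. Define

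$$K_h(s)=\operatorname{conv}_{a,f}\Big\{(r_h,g_h)(s,a)+\operatorname{clip}_{[0,H-h]}\big(\hat c^f(s,a)-\xi\big)\Big\}.$$

The policy draws a label $(a,f)$, plays $a$, and takes $f(s')$ as its next target.

Apply Lemma 2 to the single measure $P_h^0(\cdot\mid s,a)$, and repeat the two inductions of Appendix B. Part (a) shows that every target is met. Part (b) shows that $K_h(s)$ contains a point that is at least $V_h^\pi(\tau_h)-4(H-h)\xi$. Indeed, each step loses $2\xi$ in the lemma and $2\xi$ in estimation and subtraction. Step 3 of Algorithm 1 then returns an $\epsilon$-solution.

If there is a fail state, its menu is $\{0\}$, because targets are nonnegative and are met. Every selection therefore has infimum 0 in both coordinates, and only functions with $m_u=0$ are needed. These are always admissible. Each menu is then the convex hull of polynomially many explicit points. Rounding the estimates to a grid within the allowed error keeps the bit lengths polynomial, which gives the time bound. ∎
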